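# Exact Step-size Thresholds and Dimension Dependence for Polyak-Ruppert Averaged Iterates of Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durmus, Moulines, Naumov and Samsonov (2022) bound the error of averaged linear stochastic approximation (LSA) for step sizes below a threshold that involves $\log d$ and the condition number $\kappa_Q$ of a Lyapunov matrix. We determine how far this threshold can be raised, for every Hurwitz mean matrix. The answer is given by the norms $N(s)$, $s\in[0,1]$, of the inverse Lyapunov operator on the Schatten classes of order $1/(1-s)$. Under i.i.d. noise of bounded operator norm, the worst-case variance of the average has three regimes, with exact boundaries. It is dimension-free up to a step size governed by $N(0)$, and infinite beyond a step size governed by $\min_s N(s)$. In between, every instance is stable, but the variance is $d^{\gamma+o(1)}$ times the asymptotically optimal one, for an explicit exponent $\gamma$. We give finite-time $p$-th moment bounds with the same power of $d$, and we find the same regimes under Markovian noise, up to absolute constants. Finally, $\kappa_Q$ can be removed from the step size for Euclidean error bounds, but not for operator-norm or directional bounds.

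## 1 Introduction

We study how large the step size of linear stochastic approximation (LSA) may be, and what a large step size costs in high dimension. The algorithm approximates the solution $\theta^\star\in\mathbb R^d$ of $\bar A\theta=\bar b$ from observations $(A(Z_t),b(Z_t))$, where $(Z_t)$ is

1. either an i.i.d. sequence with law $\pi$;
2. or a uniformly geometrically ergodic Markov chain with invariant law $\pi$.

Given a step size $\alpha>0$ and an even horizon $n$, the iterates and their Polyak-Ruppert (PR) average are
$$\theta_t=\theta_{t-1}-\alpha\{A(Z_t)\theta_{t-1}-b(Z_t)\},\qquad \bar\theta_n=\frac2n\sum_{t=n/2}^{n-1}\theta_t ;$$
see Ruppert (1988) and Polyak and Juditsky (1992).

Let $Q$ solve $\bar A^\top Q+Q\bar A=I$, let $\kappa_Q$ be its condition number, and put $a=1/(2\|Q\|)$. Let $C_A$ bound both $\|A(z)\|$ and $\|A(z)-\bar A\|$. In the i.i.d. setting, Durmus et al. (2022, Theorem 2) bound the $p$-th moment of $\|\bar A(\bar\theta_n-\theta^\star)\|$ under the condition
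$$\alpha\lesssim\frac{a}{\kappa_Q\,C_A^2\,p\,(1+\log d)}.\tag{1}$$
Their proof uses the product inequalities of Huang et al. (2022), which trade a factor $d^{1/q}$ in the error against a factor $1/q$ in the step size. The factor $1/p$ is needed in general (Durmus et al., 2021), and no single step size suits all Hurwitz matrices (Lakshminarayanan and Szepesvári, 2018). Mou et al. (2020) identify the limiting covariance of a given stable instance. Samsonov et al. (2024) prove dimension-free stability for temporal difference learning, and note that for general LSA the stability constant might be polynomial in $d$.

The question also has a history in control theory. For a given noise law, mean-square stability is decided by the spectral radius of a loop gain operator (Bamieh and Filo, 2018). If the perturbation may be a *nonlinear* Lipschitz function of the state, the worst case in continuous time is governed by $\|Q\|$ (El Bouhtouri and Pritchard, 1992). Thus the sufficiency of $\alpha\lesssim a/C_A^2$ for mean-square stability is classical. The perturbations in LSA are linear, and we will see that their worst case is different.

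For Markovian noise, the step size must also scale with the inverse mixing time (Srikant and Ying, 2019; Mou et al., 2021). The condition of Durmus et al. (2022, Theorem 4) is of order $a^2/\{\kappa_Q^{3/2}C_A^3\,p\,t_{\rm mix}(1+\log d)\}$ at best. Recent sharpness results, such as Butyrin et al. (2026) and Zhang and Xie (2026), concern rates in $n$ for a fixed instance. We know of no earlier result that determines the admissible step sizes, or the dependence on $d$, in terms of $\bar A$.

**Contributions and organization of the paper.** Our main result, Theorem 1, gives the worst-case variance of LSA-PR over all i.i.d. noise of a given operator norm, when the mean matrix consists of copies of an arbitrary fixed block. Taking copies changes neither $a$ nor $\kappa_Q$, so it isolates the effect of the dimension. The theorem identifies the two critical step sizes and the exact power of $d$ between them. Theorem 2 gives the corresponding finite-time $p$-th moment bounds, and in particular removes both $\kappa_Q$ and $\log d$ from (1). Corollary 2 shows that the power of $\kappa_Q$ in (1) is nevertheless optimal for the operator-norm and sub-Gaussian results of Durmus et al. (2022). Theorem 3 treats Markovian noise.

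Section 2 introduces the function $N$ and the assumptions. Sections 3 and 4 cover the independent and Markovian settings. Notation is collected in Appendix A, and the proofs are in Appendices B to D.

## 2 Lyapunov operators for LSA and LSA-PR

Set $\tilde A(z)=A(z)-\bar A$, $\varepsilon(z)=A(z)\theta^\star-b(z)$ and $B=I-\alpha\bar A$. The error $x_t=\theta_t-\theta^\star$ satisfies
$$x_t=Bx_{t-1}-\alpha\eta_t,\qquad \eta_t=\varepsilon(Z_t)+\tilde A(Z_t)x_{t-1}.\tag{2}$$
With $\Gamma_{j:t}=(I-\alpha A(Z_t))\cdots(I-\alpha A(Z_j))$, we also have
$$x_t=\Gamma_{1:t}x_0-\alpha\sum_{j=1}^t\Gamma_{j+1:t}\,\varepsilon(Z_j).\tag{3}$$

**The Schatten profile.** Let $\mathcal L(Y)=\bar AY+Y\bar A^\top$. Its inverse and the discrete analogue are the positive maps
$$\mathcal G_0(X)=\int_0^\infty e^{-t\bar A}Xe^{-t\bar A^\top}dt,\qquad \mathcal G_\alpha(X)=\alpha\sum_{t\ge0}B^tX(B^t)^\top .$$
The second is defined when the spectral radius satisfies $\rho(B)<1$. For $s\in[0,1]$, let $|\cdot|_s$ be the Schatten norm of order $1/(1-s)$. So $|\cdot|_0$ is the trace norm and $|\cdot|_1$ is the operator norm. For a positive map $T$, put
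$$\|T\|_s=\sup\{|T(X)|_s:\ X\succeq0,\ |X|_s\le1\}.$$
We define
$$N_\alpha(s)=\|\mathcal G_\alpha\|_s,\qquad N(s)=\|\mathcal G_0\|_s .$$
The endpoint values are the norms of the two Gramians: $N(0)=\|Q\|=1/(2a)$ and $N(1)=\|\mathcal G_0(I)\|$.

**Proposition 1.** *Let $-\bar A$ be Hurwitz. In (a) and (b), let $\alpha=0$ or $\rho(B)<1$.*

*(a) $N_\alpha$ is log-convex, and $N_\alpha(s)\le d^{|s-s'|}N_\alpha(s')$.*

*(b) The profile of $\bar A^\top$ is $N_\alpha(1-s)$. The profile of a direct sum is the maximum of the profiles of the summands.*

*(c) $1/(2\|\bar A\|)\le N(s)\le\kappa_Q^s/(2a)$.*

*(d) If $\rho(B)<1$, then $N\le N_\alpha$. If $\alpha\|\bar A\|^2N(s)<1$, then $\rho(B)<1$ and $N_\alpha(s)\le N(s)/\{1-\alpha\|\bar A\|^2N(s)\}$.*

The proof is in Appendix D.

**Assumptions.** We use the assumptions of Durmus et al. (2022).

**A1.** $-\bar A$ is Hurwitz, and $C_A=\sup_z\|A(z)\|\vee\sup_z\|\tilde A(z)\|<\infty$.

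**A2.** $\pi(A)=\bar A$, $\pi(b)=\bar b$, and $\|\varepsilon\|_\infty<\infty$.

We write $\Sigma_\varepsilon=\pi(\varepsilon\varepsilon^\top)$.

## 3 Step-size Thresholds and Moment Bounds in the Independent Noise Setting

In this section we add the following assumption.

**IND.** The $Z_t$ are i.i.d. with law $\pi$.

We begin with exponential stability. Each $s$ gives a range of step sizes, at the price of a factor $d^{s/2}$.

**Proposition 2.** *Assume A1, A2 and IND. Let $p\ge2$, $s\in[0,1]$ and $\alpha\le1/\{6000\,pC_A^2N(s)\}$. Then, for all $x\in\mathbb R^d$ and $t\ge0$,*
$$\mathbb E^{1/p}\|\Gamma_{1:t}x\|^p\le7\sqrt{C_AN(s)\,d^s}\,\Big(1-\frac{\alpha}{4N(s)}\Big)^{t/2}\|x\|.$$

Our main result shows that this trade-off is the true one. Fix $\sigma>0$ and a $k\times k$ matrix $\bar A_0$ such that $-\bar A_0$ is Hurwitz. For $d=km$, let $\mathcal I_d$ be the set of instances satisfying A1, A2 and IND with
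$$\bar A=\bar A_0^{\oplus m},\qquad\sup_z\|\tilde A(z)\|\le\sigma,\qquad\operatorname{Tr}\Sigma_\varepsilon=1.$$
The quantities $a$, $\kappa_Q$ and $N_\alpha$ do not depend on $m$. Starting from $\theta_0=\theta^\star$, define
$$V_d=\sup_{\mathcal I_d}\ \lim_{n\to\infty}\frac n2\,\mathbb E\|\bar A(\bar\theta_n-\theta^\star)\|^2\in[1,\infty].$$
The value $1$ corresponds to the asymptotically optimal variance $\operatorname{Tr}\Sigma_\varepsilon$.

**Theorem 1.** *Let $\rho(I-\alpha\bar A_0)<1$, and put $\lambda(s)=\alpha\sigma^2N_\alpha(s)$.*

*(i) If $\lambda(0)<1$, then $\sup_dV_d=1/\{1-\lambda(0)\}$. Otherwise $\sup_dV_d=\infty$.*

*(ii) If $\min_s\lambda(s)<1$, then every $V_d$ is finite, and*
$$V_d=d^{\gamma+o(1)},\qquad\gamma=\inf\{s\in[0,1]:\lambda(s)<1\}.$$

*(iii) If $\min_s\lambda(s)>1$, then $V_d=\infty$ for all large $d$. For some instance in $\mathcal I_d$, the mean squared error grows geometrically in $n$.*

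*The lower bound also holds in finite time. Suppose that $0<\beta<1$ and $\lambda>1$ on $[0,\beta]$. Then, for all large $d$, some instance in $\mathcal I_d$ with $\|\varepsilon\|_\infty=1$ satisfies*
$$\mathbb E\|\bar A(\bar\theta_n-\theta^\star)\|^2\ge c\,d^\beta/n\qquad\text{for all even }n\ge C\log d,\tag{4}$$
*where $c,C>0$ do not depend on $d$ or $n$.*

The proof is in Appendix B.2. Proposition 1(d) and the continuity of $N$ give thresholds that are explicit in $\alpha$.

**Corollary 1.** *Let $\sigma\ge\|\bar A_0\|$, $\rho(I-\alpha\bar A_0)<1$ and $N_*=\min_sN(s)$.*

*(a) $V_d$ is bounded if $\alpha<a/\sigma^2$. It grows at least as a positive power of $d$ if $\alpha>2a/\sigma^2$.*

*(b) $V_d$ is finite for all $d$ if $\alpha<1/(2\sigma^2N_*)$. It is infinite for large $d$ if $\alpha>1/(\sigma^2N_*)$.*

Here $C_A\le2\sigma$. Hence, for every mean matrix, the factor $a/(\kappa_QC_A^2)$ in (1) cannot be improved beyond a constant multiple of $a/C_A^2$ in a dimension-free bound.

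**Remark 1.** The growth in (ii) is not caused by rare events. If an instance has limiting variance $V$, then $(n/2)\|\bar A(\bar\theta_n-\theta^\star)\|^2>V/2$ with probability at least $1/12-o(1)$ as $n\to\infty$; see Appendix B.2. High-probability bounds must therefore pay the same power of $d$.

**Finite-time moment bounds.** The next bound holds for an arbitrary $\bar A$, with no block structure.

**Theorem 2.** *Under the assumptions of Proposition 2, write $N=N(s)$. For every even $n\geq 2$ and every $\theta_0$,*
$$\begin{aligned}&\mathbb E^{1/p}\Big\|\bar A(\bar\theta_n-\theta^\star)+\frac2n\sum_{t=n/2+1}^n\varepsilon(Z_t)\Big\|^p\\&\qquad\le7\sqrt{C_ANd^s}\,\Big(\frac4{\alpha n}+C_A\sqrt{\frac{2p}n}\Big)\Big(2\sqrt{p\alpha N}\,\|\varepsilon\|_\infty+e^{-\alpha n/(16N)}\|\theta_0-\theta^\star\|\Big).\end{aligned}$$

The proof is in Appendix B.3. The independent sum on the left is the leading term in Durmus et al. (2022, Theorem 2). For $s=0$, the condition on the step size reads $\alpha\le a/(3000\,pC_A^2)$, and neither $\kappa_Q$ nor $d$ appears anywhere.

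The lower bounds of Theorem 1 apply to all $p\ge2$. So the power of $d$ in Theorem 2, optimized over $s$, is sharp up to rescaling $\alpha$ by a constant multiple of $p$. We do not determine the exact thresholds for $p>2$, nor the boundary case $\min_s\lambda(s)=1$.

**An example.** The regimes can be polynomially far apart.

**Proposition 3.** *For each integer $K\ge256$ there is a $K\times K$ matrix $A_K$ such that $-A_K$ is Hurwitz, $\|A_K\|\le2$, $\|Q\|=K$, $\kappa_Q=K/256$, and*
$$2^{-14}K^{1+s}\le N(s)\le K^{1+s}\qquad(0\le s\le1).$$

Take $\bar A_0=A_K\oplus A_K^\top$ and $\sigma=1$. Then $N(s)\asymp K^{\max(1+s,\,2-s)}$. Both Gramians have norm of order $K^2$, whereas $N_*\asymp K^{3/2}$. Thus neither Gramian determines the stability threshold. For $\alpha=K^{-b}$ and large $K$, Theorem 1 gives the following picture.

| Exponent $b$ | Worst-case variance $V_d$ |
|---|---|
| $b>2$ | bounded in $d$ |
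| $3/2<b<2$ | $d^{\gamma+o(1)}$, with $\gamma=2-b+O(1/\log K)$ |
| $1<b<3/2$ | infinite for large $d$ |

For this matrix, condition (1) requires $\alpha\lesssim K^{-4}/\log d$.

Durmus et al. (2022) also use (1) to bound the operator norm of $\Gamma_{1:t}$ (their Proposition 2), and linear functionals of the error under sub-Gaussian noise (their Appendix C). For these two results, the power of $\kappa_Q$ cannot be lowered.

**Corollary 2.** *Let $\delta\in(0,1)$. There is a sequence of i.i.d. instances with $d\to\infty$, $C_A\le3$ and $\varepsilon$ uniform on $\{\pm1\}^d$, together with unit vectors $u$ and step sizes $\alpha=o\big(a/(\kappa_Q^{1-\delta}\log d)\big)$, such that $\kappa_Q$, $1/a$ and $1/\alpha$ are $d^{o(1)}$, while*
$$\alpha^2\sum_{t\geq0}\mathbb E\|\Gamma_{1:t}\|^2\ge d^{\delta/3},\qquad\lim_n\frac n2\,\mathbb E|u^\top\bar A(\bar\theta_n-\theta^\star)|^2\ge d^{\delta/3}.$$

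Proposition 3 and Corollary 2 are proved in Appendix B.4.

**Outline of the proof of Theorem 1.** The limiting covariance of $\eta_t$ is $\sum_{\ell\ge0}\Psi^\ell(\Sigma_\varepsilon)$, where
$$\Psi(X)=\alpha\,\mathbb E[\tilde A\,\mathcal G_\alpha(X)\tilde A^\top].$$
The bound on $\tilde A$ gives $\|\Psi\|_s\le\lambda(s)$ for every $s$, and the upper bounds follow. The substance of the theorem is the converse: Schatten norms are the only obstruction to amplification.

**Proposition 4.** *Let $T$ be a positive linear map on symmetric $k\times k$ matrices, applied blockwise to block-diagonal matrices. Let $\beta\in(0,1]$, and assume $\|T\|_s>1$ for all $s\in[0,\beta]$. Then there are $\mu>1$ and $C$ with the following property. For all large $m$, there exist a block-diagonal $X\succeq0$ with $m$ blocks and trace one, a matrix $R\succeq0$, and a finitely supported random orthogonal matrix $U$, such that*
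$$\mu X\preceq\mathbb E[U\,T(X)\,U^\top]+R.$$
*Here $0<\operatorname{Tr}R\le Cm^{-\beta}$ if $\beta<1$, and $R=0$ if $\beta=1$.*

For each $s$, the hypothesis supplies a matrix that $T$ expands in the norm $|\cdot|_s$. We combine rescaled copies of these matrices so that the output spectrum majorizes the input spectrum. The multiplicities come from Pólya's theorem on positive polynomials. Related links between $\ell_r$ norms, majorization and positive polynomials appear in the theory of entanglement catalysis (Turgut, 2007; Aubrun and Nechita, 2008).

## 4 Step-size Thresholds and Moment Bounds in the Markovian Noise Setting

Now let $(Z_t)$ be a Markov chain with kernel $\mathsf P$ and initial law $\xi$. Let $\Delta$ denote the Dobrushin coefficient.

**UGE.** $\pi\mathsf P=\pi$, and $\Delta(\mathsf P^j)\le4^{-\lfloor j/t_{\rm mix}\rfloor}$ for all $j\geq1$.

This implies $\sum_{j\ge0}\Delta(\mathsf P^j)\le\frac43t_{\rm mix}$.

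**Proposition 5.** *Assume A1, A2 and UGE. Let $s\in[0,1]$ and $\alpha\le1/\{400\,t_{\rm mix}C_A^2N(s)\}$. Then, for all $\xi$, $x$ and $t$,*
$$\mathbb E_\xi\|\Gamma_{1:t}x\|^2\le8\,C_AN(s)\,d^s\,e^{-\alpha t/(9N(s))}\|x\|^2 .$$

With Markovian noise and a fixed step size, $\bar\theta_n$ is in general biased, so we state the result for its variance. The instances in the lower bound are unbiased.

**Theorem 3.** *Let $\theta_0=\theta^\star$.*

*(i) Under the assumptions of Proposition 5, for all $\xi$ and all even $n\geq2$,*
$$\operatorname{Tr}\operatorname{Cov}_\xi(\bar A\bar\theta_n)\le C\,d^s\|\varepsilon\|_\infty^2/n,$$
*where $C$ depends only on $\alpha$, $t_{\rm mix}$, $C_A$ and $N(s)$.*

*(ii) Fix $\bar A_0$, $\sigma$, an integer $\tau\ge1$ and $\beta\in(0,1]$. Assume $\rho(I-\alpha\bar A_0)<1$, $\alpha\tau\|\bar A_0\|\le1/4$, and*
$$\alpha\tau\sigma^2N(s)\ge10\qquad\text{for all }s\in[0,\beta].$$
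*Then, for all large $m$, there are an initial law and a finite-state instance satisfying A1, A2 and UGE with $t_{\rm mix}=\tau$, $\bar A=\bar A_0^{\oplus m}$, $\|\tilde A\|\le\sigma$ and $\|\varepsilon\|_\infty=1$, for which the following holds. The asymptotic covariance of $\varepsilon$ has trace at most one, and $\mathbb E\bar\theta_n=\theta^\star$. If $\beta<1$, then (4) holds. If $\beta=1$, the mean squared error grows geometrically in $n$.*

The proofs are in Appendix C. When $\sigma\ge\|\bar A_0\|$, the two parts give the regimes of Theorem 1 with $\sigma^2$ replaced by $t_{\rm mix}\sigma^2$, up to absolute constants in the step size. In particular, the dimension-free threshold has order $a/(t_{\rm mix}C_A^2)$. For $p=2$, this exceeds the threshold of Durmus et al. (2022, Theorem 4) by a factor of order at least $\kappa_Q^{3/2}(C_A/a)\log d$. We do not prove Markovian upper bounds for $p>2$.

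## Appendix A. Notations and Constants

The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\|X\|_{L^p}=\mathbb E^{1/p}\|X\|^p$. The standard basis vectors are $\mathsf e_i$, and $\preceq$ is the semidefinite order. The adjoint of a map $T$ is $T^*$. Empty matrix products equal $I$. The constants $c,C$ may change from line to line and never depend on $m$ or $n$.

The norms $|\cdot|_s$ and $|\cdot|_{1-s}$ are dual. Hence $\|T^*\|_{1-s}=\|T\|_s$ for a positive map $T$. For $s\le s'$,
$$|X|_{s'}\le|X|_s\le d^{s'-s}|X|_{s'}.\tag{5}$$
In all constructions we take $\theta^\star=0$ and $b=-\varepsilon$.

## Appendix B. Independent case bounds

### B.1 Proof of Proposition 4

If $\beta<1$, increase $\beta$ slightly so that $r_0=1/(1-\beta)=u/v$ with integers $u>v\geq1$. The hypothesis persists by continuity. If $\beta=1$, put $r_0=\infty$.

*Step 1: encoding spectra by polynomials.* By compactness of $[0,\beta]$, there are nonzero $X_1,\dots,X_J\succeq0$ and an integer $h\geq1$ such that, with $\mu=2^{1/h}$,
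$$\max_j\ |T(X_j)|_s/|X_j|_s>\mu^3\qquad\text{for all }s\in[0,\beta].$$
Round the nonzero eigenvalues of $\mu X_j$ up to integer powers $\mu^{a_{ji}}$. Round those of $T(X_j)$ down to integer powers $\mu^{b_{ji}}$. Define the Laurent polynomials
$$f_j(w)=\sum_iw^{b_{ji}}-\sum_iw^{a_{ji}}.$$
Each rounding costs at most a factor $\mu$. Hence $\max_jf_j(\mu^r)>0$ for every finite $r\in[1,r_0]$.

To cover the remaining $w>0$, put $f_-(w)=2w^{-h}-1$, which is positive for $w<\mu$. If $\beta<1$, put $f_+(w)=1-2^uw^{-hv}$, which is positive for $w>\mu^{r_0}$. If $\beta=1$, put $f_+=0$.

By Lemma 5, there are nonzero Laurent polynomials $g_j$, $g_-$ and $g_+$ with nonnegative integer coefficients such that
$$F+g_-f_-+g_+f_+\ \text{ has nonnegative coefficients, where }F=\sum_{j=1}^Jg_jf_j.\tag{6}$$

*Step 2: building $X$.* For $t\ge0$, define the linear functional
$$\Lambda_t\Big(\sum_ic_iw^i\Big)=\sum_ic_i(\mu^i-t)_+ .$$
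It is nonnegative on polynomials with nonnegative coefficients. Moreover,
$$\Lambda_t(w^if_-)=(\mu^i-2t)_+-(\mu^i-t)_+\le0 .$$

If $\beta<1$, let $G=\sum_{i=0}^L(2^uw^{-hv})^i$ and $b_0=g_+(\mu)$. Then $Gf_+=1-(2^uw^{-hv})^{L+1}$, so that $\Lambda_t(Gg_+f_+)\le\Lambda_t(g_+)\le b_0$. If $\beta=1$, let $G=1$ and $b_0=0$. In both cases, multiplying (6) by $G$ gives $\Lambda_t(GF)\ge-b_0$.

Let $X$ be block-diagonal, containing $\mu^iX_j$ as many times as the coefficient of $w^i$ in $Gg_j$. The directions of rounding give, for all $t\ge0$,
$$\operatorname{Tr}(T(X)-tI)_+-\operatorname{Tr}(\mu X-tI)_+\ge\Lambda_t(GF)\ge-b_0.\tag{7}$$

If $\beta<1$, the number of blocks is $G(1)\sum_jg_j(1)\le C2^{uL}$, and
$$\operatorname{Tr}X=G(\mu)\sum_jg_j(\mu)\operatorname{Tr}X_j\ge c\,2^{(u-v)L}.$$
Choose the largest $L$ with $C2^{uL}\le m$. Since $(u-v)/u=\beta$, we get $\operatorname{Tr}X\ge cm^\beta$. In both cases, add zero blocks until there are $m$ blocks. This does not affect (7).

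*Step 3: building $U$.* Write $\mu X=O_1\operatorname{diag}(x)O_1^\top$ and $T(X)=O_2\operatorname{diag}(y)O_2^\top$, with $O_1,O_2$ orthogonal and $x,y$ nonincreasing. Taking $t=y_l$ in (7) gives
$$\sum_{i\le l}x_i\le lt+\sum_i(x_i-t)_+\le\sum_{i\le l}y_i+b_0\qquad\text{for every }l.$$
Thus $x$ is weakly majorized by $y+b_0\mathsf e_1$. It follows that $x\le D(y+b_0\mathsf e_1)$ coordinatewise for some doubly stochastic matrix $D$. By Birkhoff's theorem, $D=\mathbb E\,\Pi$ for a random permutation matrix $\Pi$. Both facts are in Marshall et al. (2011, Chapters 2 and 5).

Take $U=O_1\Pi O_2^\top$ and $R=b_0\,O_1\operatorname{diag}(D\mathsf e_1)O_1^\top$. Then
$$\mathbb E[UT(X)U^\top]+R=O_1\operatorname{diag}\big(D(y+b_0\mathsf e_1)\big)O_1^\top\succeq\mu X,$$
and $\operatorname{Tr}R=b_0$. It remains to divide $X$ and $R$ by $\operatorname{Tr}X$. ∎

### B.2 Proof of Theorem 1

We first turn Proposition 4 into a finite-time statement. The delay $\tau$ is included for the Markov case.

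**Lemma 1.** *Let $\bar A=\bar A_0^{\oplus m}$, $\rho(B)<1$ and $\beta\in(0,1]$, and let $\tau\ge1$ be an integer. Let $\chi>0$ satisfy $\chi N_\alpha>1$ on $[0,\beta]$. For all large $m$, there are a finitely supported random orthogonal matrix $U$ and a matrix $\Sigma\succeq0$ of trace one with the following property. Suppose that $Y_t=0$ for $t\le0$, and that for $t\geq1$*
$$Y_t\succeq\alpha\sum_{j=1}^tB^{t-j}\big\{\Sigma+\chi\,\mathbb E[UY_{j-\tau}U^\top]\big\}(B^{t-j})^\top.$$
*If $\beta<1$, then $\operatorname{Tr}Y_t\ge cd^\beta$ for all $t\ge C\log d$. If $\beta=1$, then $\operatorname{Tr}Y_t$ grows geometrically.*

*Proof.* Choose $t_0$ such that $T(X)=\chi\alpha\sum_{i=0}^{t_0}B^iX(B^i)^\top$, restricted to one block, has $\|T\|_s>1$ on $[0,\beta]$. Take $\mu,X,R,U$ from Proposition 4, and put $\Phi(\cdot)=\mathbb E[UT(\cdot)U^\top]$.

By induction on $\ell$, the matrix in braces dominates $\sum_{i\le\ell}\Phi^i(\Sigma)$ whenever $j>\ell(t_0+\tau)$. Hence
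$$Y_t\succeq\alpha\sum_{i=0}^\ell\Phi^i(\Sigma)\qquad\text{for }t>\ell(t_0+\tau).$$
If $\beta=1$, take $\Sigma=X$. Then $\Phi^i(\Sigma)\succeq\mu^i\Sigma$.

If $\beta<1$, take $\Sigma=(X+R/\operatorname{Tr}R)/2$. Iterating $X\preceq\mu^{-1}\Phi(X)+R$ gives
$$X\preceq\mu^{-\ell}\Phi^\ell(X)+\sum_{i<\ell}\Phi^i(R)\preceq2\max(\mu^{-\ell},\operatorname{Tr}R)\sum_{i=0}^\ell\Phi^i(\Sigma).$$
Take traces, with $\ell=\lceil\log_\mu m\rceil$. ∎

*Second moments.* Since $x_0=0$, we have $\mathbb Ex_t=0$, and the $\eta_t$ are martingale differences. Put $S_t=\mathbb E[\eta_t\eta_t^\top]$ and $Y_t=\mathbb E[x_tx_t^\top]$. By (2) and (3),
$$\begin{gathered}S_t=\Sigma_\varepsilon+\mathbb E[\tilde AY_{t-1}\tilde A^\top],\\ Y_t=\alpha^2\sum_{j=1}^tB^{t-j}S_j(B^{t-j})^\top=\alpha^2\sum_{j=0}^{t-1}\mathbb E[\Gamma_{1:j}\Sigma_\varepsilon\Gamma_{1:j}^\top].\end{gathered}\tag{8}$$
Both sequences are nondecreasing, and $S_{t+1}\preceq\Sigma_\varepsilon+\Psi(S_t)$. If $(S_t)$ is bounded, its limit solves $S_\infty=\Sigma_\varepsilon+\Psi(S_\infty)$. These two relations give $S_\infty=\sum_\ell\Psi^\ell(\Sigma_\varepsilon)$.

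Summing the geometric series in (2) yields
$$\bar A\sum_{t=n/2}^{n-1}x_t=-\sum_{j=1}^{n-1}\big(B^{(n/2-j)_+}-B^{n-j}\big)\eta_j,$$
and the terms on the right are orthogonal. So the covariance of $\sqrt{n/2}\,\bar A(\bar\theta_n-\theta^\star)$ tends to $S_\infty$ when $(S_t)$ is bounded.

For $n$ larger than a constant independent of $m$, at least $n/4$ indices $j\in[n/2,n)$ satisfy $\|B^{n-j}\|\le1/2$. Therefore
$$\frac n2\,\mathbb E\|\bar A(\bar\theta_n-\theta^\star)\|^2\ge\frac18\operatorname{Tr}S_{n/2}.\tag{9}$$
In all cases, the limit in the definition of $V_d$ equals $\lim_t\operatorname{Tr}S_t$.

*Upper bounds.* Since $\|\tilde A\|\le\sigma$, we have $\|\Psi\|_s\le\lambda(s)$. If $\lambda(s)<1$, then $(S_t)$ is bounded, and by (5)
$$\operatorname{Tr}S_\infty\le d^s|S_\infty|_s\le\frac{d^s}{1-\lambda(s)}.\tag{10}$$
This gives the upper bounds in (i) and (ii).

*Lower bounds in (4), (ii) and (iii).* Take $U$ and $\Sigma$ from Lemma 1, with $\chi=\alpha\sigma^2$ and $\tau=1$. Let $\tilde A=\sigma\zeta U$, where $\zeta$ is an independent uniform sign. Independently, let $\varepsilon$ be a unit eigenvector of $\Sigma$, chosen with probability equal to its eigenvalue and multiplied by a uniform sign. Then $\Sigma_\varepsilon=\Sigma$.

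By (8), Lemma 1 applies to $Y_t/\alpha$, and $\operatorname{Tr}S_{t+1}=1+\sigma^2\operatorname{Tr}Y_t$. Together with (9), this proves (4) and (iii).

In (ii), the case $\gamma=0$ needs only $V_d\ge1$. If $\gamma>0$, then $\lambda(\gamma)=1$, and $\lambda(s)<1$ for some $s>\gamma$. By convexity, $\lambda>1$ on $[0,\gamma)$. So (4) applies to every $\beta\in(0,\gamma)$.

*Lower bound in (i).* Write $\mathbb R^d=\mathbb R^k\otimes\mathbb R^m$. Index an orthonormal basis $(\mathsf f_\omega)$ of $\mathbb R^m$ by the words $\omega$ of length at most $L$ over $\{1,\dots,k\}$. For a unit vector $v\in\mathbb R^k$, define the partial isometry
$$W(\mathsf e_i\otimes\mathsf f_\omega)=\begin{cases}v\otimes\mathsf f_{\omega i},&|\omega|<L,\\0,&|\omega|=L.\end{cases}\tag{11}$$
Choose $v$ with $\operatorname{Tr}\mathcal G_\alpha(vv^\top)=N_\alpha(0)$. Let $\tilde A=\sigma\zeta W$ and $\varepsilon=\pm v\otimes\mathsf f_\emptyset$, with independent signs.

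Suppose that $D\succeq0$ is supported on words of length $\ell<L$. Then $\Psi(vv^\top\otimes D)=vv^\top\otimes D'$, where $D'$ is supported on words of length $\ell+1$ and $\operatorname{Tr}D'=\lambda(0)\operatorname{Tr}D$. Hence $V_d\ge\sum_{\ell=0}^L\lambda(0)^\ell$. Let $L\to\infty$. ∎

*Proof of Remark 1.* Apply (8) and (10) to the same $\tilde A$, with additive noise of covariance $I/d$. This gives $\sum_t\mathbb E\|\Gamma_{1:t}\|^2<\infty$. The second moments of $\Gamma_{1:t}$ are powers of a linear map, so they decay geometrically.

Thus (2) has a stationary solution in $L^2$, and $x_t$ approaches it geometrically. Along this solution, the $\eta_t$ are stationary ergodic martingale differences with covariance $S_\infty$. By the martingale central limit theorem, $\sqrt{n/2}\,\bar A(\bar\theta_n-\theta^\star)$ converges in law to $G\sim\mathcal N(0,S_\infty)$. Since $\mathbb E\|G\|^4\le3V^2$, the Paley-Zygmund inequality gives $\mathbb P(\|G\|^2>V/2)\ge1/12$. ∎

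### B.3 Proof of Proposition 2 and Theorem 2

We use the expansion of Aguech et al. (2000) to all orders. We then interpolate between an estimate forward in time and an estimate backward in time.

Write $N=N(s)$, $\nu=1/(4N)$ and $\varrho=1-\alpha\nu$. By Proposition 1(c), $C_AN\ge1/2$. Hence $\nu\le C_A/2$, $\varrho\ge3/4$ and $\|\varrho^{-1/2}B-I\|\le2\alpha C_A$. For $t\geq0$, put
$$G_t=\sqrt\alpha\,\varrho^{-t/2}B^t,\qquad G_t'=\frac{G_{t+1}-G_t}{2\alpha C_A}.$$
By Lemma 2, the map $X\mapsto\sum_tG_tXG_t^\top$ has $\|\cdot\|_s$-norm at most $2N$. Each $G_t'$ is one fixed contraction times $G_t$. So the joint family $\{G_t,G_t'\}$ defines a map of norm at most $4N$.

Suppose that $0<s<1$. Apply Lemma 3 to the joint family with $M=5N$, obtaining matrices $G_t(z)$ and $G_t'(z)$.

Let $\Xi_j=-\sqrt{\alpha/\varrho}\,\tilde A(Z_j)$, so that $\|\Xi_j\|^2\le2\alpha C_A^2$. Define
$$J_t^{(0)}(z)=G_t(z),\qquad J_t^{(\ell+1)}(z)=\sum_{j=1}^tG_{t-j}(z)\,\Xi_j\,J_{j-1}^{(\ell)}(z),\qquad F_t(z)=\sum_{\ell=0}^tJ_t^{(\ell)}(z).$$
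Expanding the product shows that $F_t(s)=\sqrt\alpha\,\varrho^{-t/2}\,\Gamma_{1:t}$.

*The line $\operatorname{Re}z=0$.* For a unit vector $x\in\mathbb C^d$, we have $\sum_t\big(\|G_t(z)x\|^2+\|G_t'(z)x\|^2\big)\le M$. Telescoping and the Cauchy-Schwarz inequality give
$$\|G_t(z)x\|^2\le2\alpha C_A\sum_{j\ge t}\|G_j'(z)x\|\big(\|G_j(z)x\|+\|G_{j+1}(z)x\|\big)\le2\alpha C_AM.\tag{12}$$

Fix a horizon $n$, and let
$$E_\ell=\Big\|\Big(\sum_{t\le n}\|J_t^{(\ell)}(z)x\|^2\Big)^{1/2}\Big\|_{L^p}.$$
Then $E_0\le\sqrt M$. The whole trajectory $(J_t^{(\ell+1)}(z)x)_{t\le n}$ is a sum over $j$ of martingale differences in $\ell^2(\mathbb C^d)$. The $j$-th difference has norm at most $(2\alpha C_A^2M)^{1/2}\|J_{j-1}^{(\ell)}(z)x\|$, which is predictable. Lemma 4 gives
$$E_{\ell+1}\le12\,(2p\alpha C_A^2M)^{1/2}E_\ell\le E_\ell/2.$$

Now apply Lemma 4 at a single time $t\le n$, using (12). This gives $\|J_t^{(\ell+1)}(z)x\|_{L^p}\le\sqrt{2\alpha C_A}\,E_\ell/2$. The term $J_t^{(0)}$ is bounded by (12) directly. Summing over $\ell$, we obtain
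$$\|F_t(z)x\|_{L^p}\le\sqrt{8\alpha C_AM}.\tag{13}$$

*The line $\operatorname{Re}z=1$.* Omitting the argument $z$, we have
$$J_t^{(\ell)}=\sum_{1\le j_1<\dots<j_\ell\le t}G_{t-j_\ell}\,\Xi_{j_\ell}\,G_{j_\ell-j_{\ell-1}-1}\cdots\Xi_{j_1}G_{j_1-1}.$$
The adjoint is the same expression, built from the matrices $G_t(z)^*$ and the independent sequence $(\Xi_{t+1-j}^\top)_j$. On this line, the adjoint matrices satisfy the hypothesis used above. So (13) holds for $F_t(z)^*$. By Minkowski's inequality in $L^{p/2}$,
$$\|F_t(z)x\|_{L^p}^2\le\sum_{i=1}^d\|F_t(z)^*\mathsf e_i\|_{L^p}^2\le8\alpha C_AM\,d .$$

*Interpolation.* The map $z\mapsto F_t(z)x$ is bounded and analytic on the strip, with values in $L^p$. The three-lines theorem gives $\|F_t(s)x\|_{L^p}^2\le40\,\alpha C_AN\,d^s$, which proves Proposition 2.

For $s=0$ or $s=1$, the matrices $G_t,G_t'$ themselves satisfy the hypothesis of the corresponding line, and no interpolation is needed. ∎

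*Proof of Theorem 2.* Martingale differences satisfy
$$\Big\|\sum_jD_j\Big\|_{L^p}^2\le(p-1)\sum_j\|D_j\|_{L^p}^2;$$
see Rio (2009). The vector case follows from the real one by pairing with an independent Gaussian vector.

The summands in (3) are martingale differences in reversed time, and $\Gamma_{j+1:t}$ is independent of $Z_j$. Proposition 2 and $\sum_i\varrho^i=4N/\alpha$ give
$$\|x_t\|_{L^p}\le7\sqrt{C_ANd^s}\,\big(\varrho^{t/2}\|x_0\|+2\sqrt{p\alpha N}\,\|\varepsilon\|_\infty\big).$$
By (2), the vector to be bounded equals
$$\frac2{\alpha n}(x_{n/2}-x_n)-\frac2n\sum_{t=n/2}^{n-1}\tilde A(Z_{t+1})x_t .$$
Apply the martingale inequality to the last sum. ∎

### B.4 Proof of Proposition 3 and Corollary 2

Let $\Omega$ be the skew-symmetric tridiagonal $K\times K$ matrix with $\Omega_{j+1,j}=1/2$. Let $Q=\operatorname{diag}(q_j)$, where $q_j=\min(2^{7+j},K)$, and set
$$A_K=Q^{-1/2}\Omega Q^{1/2}+\tfrac12Q^{-1}.$$
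Then $A_K^\top Q+QA_K=I$. So $-A_K$ is Hurwitz, $\|Q\|=K$ and $\kappa_Q=K/256$. Since $1\le q_{j+1}/q_j\le2$, we have $\|A_K\|\le2$.

The upper bound on $N$ follows from Proposition 1(c). By Proposition 1(a), it remains to show that $N(1)\ge2^{-14}K^2$.

Let $\varphi'=(\Omega-\frac12Q^{-1})\varphi$ and $\psi'=\Omega\psi$, with $\varphi(0)=\psi(0)=\mathsf e_1$. Then $\|\psi\|=1$ and $\int_0^\infty\varphi^\top Q^{-1}\varphi\,dt=1$. By the Cauchy-Schwarz inequality,
$$N(1)\ge\int_0^\infty\|e^{-tA_K^\top}\mathsf e_1\|^2dt=\frac1{256}\int_0^\infty\varphi^\top Q\varphi\,dt\ge\frac1{256}\Big(\int_0^\infty\|\varphi\|^2dt\Big)^2.\tag{14}$$

We show that $\varphi$ stays close to $\psi$. Diagonalizing $\Omega$ gives
$$|\psi_j(t)|=\Big|\sum_{l=1}^Kc_l\,e^{\mathrm it\cos\phi_l}\Big|,\qquad\phi_l=\frac{l\pi}{K+1},\qquad c_l=\frac{2\sin\phi_l\sin j\phi_l}{K+1}.$$
The distance $\delta_l$ from $\cos\phi_l$ to the other frequencies is at least $\sin\phi_l/(K+1)$. The mean value inequality of Montgomery and Vaughan (1974) states that
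$$\int_0^T\Big|\sum_lc_le^{\mathrm it\cos\phi_l}\Big|^2dt\le\sum_l|c_l|^2(T+3\pi/\delta_l).$$
Hence $\int_0^K\psi_j^2\,dt\le4+12\pi<42$ for every $j$.

Next,
$$\frac d{dt}\|\varphi-\psi\|^2=-(\varphi-\psi)^\top Q^{-1}\varphi\le\tfrac14\,\psi^\top Q^{-1}\psi,$$
and $q_j^{-1}\le K^{-1}+2^{-7-j}$. For $t\le K/2$, it follows that $\|\varphi-\psi\|^2\le\frac14(\frac12+\frac{42}{128})<\frac14$. So $\|\varphi(t)\|\ge1/2$ on $[0,K/2]$, and (14) gives $N(1)\ge(K/8)^2/256=2^{-14}K^2$. ∎

*Proof of Corollary 2.* Take $\bar A_0=A_K$, $\sigma=1$, $\alpha=K^{-2+\delta/2}$ and $L=\lceil\log K\rceil$. For large $K$, Proposition 1(d) gives $\rho(B)<1$ and $\lambda(1)\ge2^{-14}K^{\delta/2}$.

Use (11), with $v$ a top eigenvector of $\mathcal G_\alpha(I_K)$. Let $\tilde A=\zeta W^\top$ and $u=v\otimes\mathsf f_\emptyset$, and let $\varepsilon$ be independent and uniform on $\{\pm1\}^d$. Since $K^L\le d\le K^{L+2}$, the claims about $\alpha$, $a$ and $\kappa_Q$ hold.

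Here $\Psi^*(X)=\alpha\,\mathcal G_\alpha^*(WXW^\top)$, and this map is nilpotent. If $X\succeq0$ is supported on words of length $\ell<L$, then $WXW^\top=vv^\top\otimes D$, where $D$ is supported on words of length $\ell+1$ and $\operatorname{Tr}D=\operatorname{Tr}X$. So $\operatorname{Tr}\Psi^*(X)=\lambda(1)\operatorname{Tr}X$. As $\Sigma_\varepsilon=I$, we get for large $K$
$$u^\top S_\infty u=\sum_{\ell=0}^L\lambda(1)^\ell\ge1+d^{\delta/3}.$$
This proves the second inequality. The first follows because, by (8),
$$u^\top S_\infty u\le1+\alpha^2\sum_t\mathbb E\|\Gamma_{1:t}\|^2 .\qquad∎$$

## Appendix C. Markov case bounds

### C.1 Proof of Proposition 5

Write $N=N(s)$, $\tau=t_{\rm mix}$ and $\varrho=1+\alpha/(8N)$. Since $C_AN\ge1/2$, we have $\alpha\tau C_A\le1/200$. Define the linear map $\mathcal K_z$ by
$$\varrho\,(I-\alpha A(z))^\top H(I-\alpha A(z))=H-\alpha\mathcal K_z(H).$$
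In every Schatten norm, $\mathcal K_z$ differs from $H\mapsto A(z)^\top H+HA(z)$ by a map of norm at most
$$\alpha C_A^2+(1+\alpha C_A)^2/(8N)\le0.13/N .$$
In particular, $\mathcal K_z$ has norm at most $3C_A$.

Fix $X\succeq0$, and put
$$H_n(z)=\alpha\sum_{t=0}^n\varrho^t\,\mathbb E_z[\Gamma_{1:t}^\top X\Gamma_{1:t}],\qquad h_n=\sup_z|H_n(z)|_{1-s}<\infty.$$
Both sequences are nondecreasing. Write $(\mathcal KH)(z)=\mathcal K_z(H(z))$. The Markov property gives
$$H_{n+1}=\alpha X+\mathsf P(H_n-\alpha\mathcal KH_n).\tag{15}$$
Unrolling (15) yields $H_n=\alpha(n+1)X-\alpha\sum_{j=1}^n\mathsf P^j\mathcal KH_{n-j}$. By UGE,
$$\sup_z|H_n(z)-\pi H_n|_{1-s}\le8\alpha\tau C_A\,h_n\le h_n/25.\tag{16}$$

Integrate (15) against $\pi$ and use $H_{n+1}\succeq H_n$. This gives $\pi(\mathcal KH_n)\preceq X$. By (16), we can write $\pi(\mathcal KH_n)=\mathcal L^*(\pi H_n)+R$, where $R$ is symmetric and
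$$|R|_{1-s}\le(16\alpha\tau C_A^2+0.13/N)\,h_n\le0.17\,h_n/N.$$
Thus $\mathcal L^*(\pi H_n)\preceq X+(R^2)^{1/2}$. Apply the positive map $\mathcal G_0^*$, for which $\|\mathcal G_0^*\|_{1-s}=N$. We obtain
$$\tfrac{24}{25}h_n\le|\pi H_n|_{1-s}\le N|X|_{1-s}+0.17\,h_n,$$
and so
$$h_n\le2N|X|_{1-s}.\tag{17}$$

For $X=I$ and a unit vector $x$, (17) gives $\alpha\sum_t\varrho^t\,\mathbb E_z\|\Gamma_{1:t}x\|^2\le2Nd^s$. In one step, $\varrho^t\|\Gamma_{1:t}x\|^2$ increases by at most $3\alpha C_A$ times its value. Therefore
$$\varrho^t\,\mathbb E_z\|\Gamma_{1:t}x\|^2\le1+6C_ANd^s\le8C_ANd^s .$$
Finally, $\varrho\ge e^{\alpha/(9N)}$. ∎

### C.2 Proof of Theorem 3(i)

Let $\|\varepsilon\|_\infty\le1$, and put $M_t(z)=\mathbb E_z\Gamma_{1:t}$. Taking $X=uu^\top$ in (17), for unit vectors $u$, gives $\|M_t(z)\|^2\le2N\varrho^{-t}/\alpha$. So $\bar M=\sum_t\sup_z\|M_t(z)\|$ is bounded independently of $d$.

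By (3), Minkowski's inequality, the Markov property and Proposition 5, we have $\sup_t\|x_t\|_{L^2}\le Cd^{s/2}$.

Let $\mathbb E^j$ denote conditional expectation given $Z_0,\dots,Z_j$, with $\mathbb E^{-1}=\mathbb E_\xi$. For $t\ge j\geq0$,
$$\mathbb E^jx_t=M_{t-j}(Z_j)x_j+\phi_{t-j}(Z_j),\qquad\phi_i=-\alpha\sum_{l=1}^i\mathsf P^l(M_{i-l}\,\varepsilon).$$
UGE gives $\sum_i\sup_z\|\phi_i(z)-\pi\phi_i\|\le3\alpha\tau\bar M$.

The operator $\mathbb E^j-\mathbb E^{j-1}$ is an orthogonal projection in $L^2$. It annihilates constants and every $x_t$ with $t<j$. Hence
$$\Big\|(\mathbb E^j-\mathbb E^{j-1})\sum_{t=n/2}^{n-1}x_t\Big\|_{L^2}\le\bar M\|x_j\|_{L^2}+3\alpha\tau\bar M\le Cd^{s/2}.$$
Summing the squares over $0\le j<n$ completes the proof. ∎

### C.3 Proof of Theorem 3(ii)

*The chain.* Pair the copies of $\bar A_0$, leaving one unused if $m$ is odd. We may then work in $\mathbb C^{k\lfloor m/2\rfloor}$, where $\bar A$ and $B$ act as real matrices. Put
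$$q=\frac1{4\tau},\qquad\sigma'=\frac34\sigma,\qquad\chi=\frac{27}{256}\,\alpha\tau\sigma^2 .$$
Then $\chi N_\alpha\ge\chi N>1$ on $[0,\beta]$. Take $U$ and $\Sigma$ from Lemma 1 with $\lfloor m/2\rfloor$ blocks. Let $e$ be a symmetric random unit vector with covariance $\Sigma$, as in B.2. Let $\omega$ be uniform on the $(\tau+1)$-th roots of unity.

The chain has idle states $(0,e)$ and busy states $(i,\omega,U)$, $1\le i\le\tau$. A state is *free* if its first coordinate is $0$ or $\tau$. The chain starts in an idle state and moves as follows.

- From $(i,\omega,U)$ with $i<\tau$, it goes to $(i+1,\omega,U)$.
- From a free state, with probability $q$, it starts a block at $(1,\omega,U)$ with fresh independent $\omega$ and $U$. Otherwise it goes to $(0,e)$ with a fresh $e$.

In idle states, set $\tilde A=0$ and $\varepsilon=e$. In busy states, set
$$\varepsilon=0,\qquad\tilde A=\sigma'\omega\,B^{i-\tau}UB^{1-i}.$$

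From any state, with probability at least $(1-q)^\tau\ge3/4$, no block starts in the next $\tau$ steps. In that case the chain is idle with a fresh $e$ at time $\tau$. So $\Delta(\mathsf P^\tau)\le1/4$, and UGE holds.

Since $\alpha\tau\|\bar A\|\le1/4$, we have $(1-\alpha\|\bar A\|)^{-\tau}\le4/3$. This gives $\|\tilde A\|\le\sigma$, and $\|B^{-j}-I\|\le1/3$ for $0\le j\le\tau$. Also $\pi(\tilde A)=0$, because $\mathbb E\omega=0$. The vectors $e$ are centered and independent of everything else. Hence $\mathbb Ex_t=0$, and the asymptotic covariance of $\varepsilon$ is at most $\Sigma$.

*Second moments.* The product of the matrices $I-\alpha A(Z_t)$ over one block is a polynomial in $\omega$ of degree at most $\tau$. Its constant coefficient is $B^\tau$, and its linear coefficient is exactly $-\alpha\tau\sigma'U$. The monomials $1,\omega,\dots,\omega^\tau$ are orthonormal, so the higher coefficients can only increase second moments.

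Let $u_t=\mathbb P(Z_t\text{ is free})$ and $Y_t=\operatorname{Re}\mathbb E[x_tx_t^*\mathbf 1\{Z_t\text{ is free}\}]$, both zero for $t<0$. Then $u_0=1$ and $u_t=(1-q)u_{t-1}+qu_{t-\tau}$ for $t\geq1$. A union bound gives $u_t\ge1-q\tau=3/4$ for $t\geq0$. By the previous paragraph,
$$Y_t\succeq(1-q)BY_{t-1}B^\top+qB^\tau Y_{t-\tau}(B^\tau)^\top+F_t,$$
where
$$F_t=(1-q)\alpha^2u_{t-1}\Sigma+q(\alpha\tau\sigma')^2\,\mathbb E[UY_{t-\tau}U^\top].$$
By induction,
$$Y_t\succeq\sum_{j=1}^tu_{t-j}B^{t-j}F_j(B^{t-j})^\top\succeq\alpha\sum_{j=1}^tB^{t-j}\Big\{\frac{27\alpha}{64}\Sigma+\chi\,\mathbb E[UY_{j-\tau}U^\top]\Big\}(B^{t-j})^\top .$$
So Lemma 1 applies to $64Y_t/(27\alpha)$.

*The average.* Condition on everything except the phases $\omega$. Then $\bar A\sum_{t=n/2}^{n-1}x_t$ is a polynomial in the phases, of degree at most $\tau$ in each.

Consider a block occupying the times $j+1,\dots,j+\tau$, with $n/2\le j<n-\tau$. Collect the monomials of degree one in its phase and of degree zero in all later phases. Their sum is
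$$-\sigma'\omega\sum_{i=1}^\tau\big(B^{i-\tau}-B^{n-j-\tau}\big)Ux_j .$$
These parts are orthogonal to each other and to the remaining monomials.

There is an $n_1>\tau$, independent of $m$, such that $\|B^{n-j-\tau}\|\le1/6$ for $j\le n-n_1$. For such $j$, the displayed vector has norm at least $\tau\sigma'\|x_j\|/2$. A block starts from a free state with probability $q$, so
$$\mathbb E\Big\|\bar A\sum_{t=n/2}^{n-1}x_t\Big\|^2\ge\frac{q(\tau\sigma')^2}4\sum_{j=n/2}^{n-n_1}\operatorname{Tr}Y_j .$$
Lemma 1 completes the proof. ∎

## Appendix D. Technical lemmas

**Lemma 2.** *Let $\nu\ge0$, $\varrho=1-\alpha\nu>0$ and $\vartheta=(\nu+\alpha\|\bar A\|^2)N(s)<1$. Then, for $X\succeq0$,*
$$\Big|\alpha\sum_{t\ge0}\varrho^{-t}B^tX(B^t)^\top\Big|_s\le\frac{N(s)}{1-\vartheta}\,|X|_s .$$

*Proof.* Each partial sum $Y$ satisfies $Y\preceq\alpha X+\varrho^{-1}BYB^\top$. Rearranging gives $\mathcal L(Y)\preceq X+\nu Y+\alpha\bar AY\bar A^\top$. Apply $\mathcal G_0$ to get $|Y|_s\le N(s)|X|_s+\vartheta|Y|_s$. ∎

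Let $(G_i)$ be a square-summable family of real matrices, and let $T(X)=\sum_iG_iXG_i^\top$. By duality,
$$\|T\|_s=\sup\big\{\operatorname{Tr}[D_2^s\,T(D_1^{1-s})]:\ D_1,D_2\succ0,\ \operatorname{Tr}D_1=\operatorname{Tr}D_2=1\big\}.\tag{18}$$
The next lemma is an explicit form of the interpolation between row and column norms due to Pisier (1995). The stability of such norms under tensoring with the identity is also proved in Devetak et al. (2006).

**Lemma 3.** *Let $0<s<1$ and $M>\|T\|_s$. There are real symmetric matrices $H,H'$ such that $G_i(z)=e^{(z-s)H}G_i\,e^{(z-s)H'}$ satisfy*
$$\sum_iG_i(z)^*G_i(z)\preceq MI\ \ (\operatorname{Re}z=0),\qquad\sum_iG_i(z)G_i(z)^*\preceq MI\ \ (\operatorname{Re}z=1).$$
*Conversely, if such $H,H'$ exist for a number $M$, then $\|T\|_s\le M$.*

*Proof.* Let $r=1/(1-s)$. Choose $\delta>0$ so small that $T_\delta(X)=T(X)+\delta\operatorname{Tr}(X)I$ has norm $M'=\|T_\delta\|_s\le M$. Let $X\succeq0$ attain this norm, with $|X|_s=1$, and put $Y=T_\delta(X)/M'\succ0$.

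The positive definite matrix $T_\delta^*(Y^{r-1})$ has $|\cdot|_{1-s}$-norm at most $M'$, and its inner product with $X$ equals $M'$. Equality in Hölder's inequality forces $T_\delta^*(Y^{r-1})=M'X^{r-1}$. Therefore $X\succ0$, and
$$T(X)\preceq MY,\qquad T^*(Y^{r-1})\preceq MX^{r-1}.$$
With $H=-\frac r2\log Y$ and $H'=\frac r2\log X$, these are the required bounds at $z=1$ and $z=0$, respectively. The imaginary part of $z$ contributes only unitary factors.

For the converse, apply the three-lines theorem to $z\mapsto\big(D_2^{z/2}G_i(z)D_1^{(1-z)/2}\big)_i$ in the Hilbert-Schmidt norm. Its squared norm is at most $M$ on both boundary lines, and equals the trace in (18) at $z=s$. ∎

*Proof of Proposition 1.* For (d), note that $Y=\mathcal G_\alpha(X)$ solves $\mathcal L(Y)=X+\alpha\bar AY\bar A^\top$. So $Y\succeq\mathcal G_0(X)$ when $X\succeq0$. The rest of (d) is Lemma 2 with $\nu=0$. In particular $N_\alpha\to N$ as $\alpha\to0$, and it suffices to prove (a) and (b) for $\alpha>0$.

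As a function of $s$, the trace in (18) is a nonnegative combination of exponentials. It is therefore log-convex, and so is its supremum. Together with (5), this proves (a).

The first claim in (b) is duality. For the second, restriction to one summand gives one inequality. For the other, take direct sums of the matrices $H$ and $H'$ of Lemma 3 and apply the converse. The endpoints $s\in\{0,1\}$ follow by continuity.

In (c), the lower bound follows from $X=\mathcal L(\mathcal G_0(X))$. The Lyapunov equation gives $\|e^{-t\bar A}\|^2\le\kappa_Qe^{-t/\|Q\|}$, so $N(1)\le\kappa_Q\|Q\|$. Log-convexity gives the upper bound. ∎

The following inequality is of the type proved by Hitczenko (1990). We include a proof for Hilbert spaces.

**Lemma 4.** *Let $D_1,\dots,D_n$ be bounded martingale differences in a Hilbert space. Suppose that $\|D_j\|\le b_j$, where $b_j$ is predictable. Then, for $p\ge2$,*
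$$\Big\|\sum_jD_j\Big\|_{L^p}\le12\sqrt p\,\Big\|\Big(\sum_jb_j^2\Big)^{1/2}\Big\|_{L^p}.$$

*Proof.* We may regard the space as real. Let $\mathbb ED=0$ and $\|D\|\le b$. Then $\|x+D\|^2\le\|x\|^2+b^2+2\langle x,D\rangle$, and $\langle x,D\rangle$ is centered and bounded by $b\|x\|$. The function $y\mapsto\cosh(\vartheta\sqrt y)$ is convex and increasing, so
$$\mathbb E\cosh(\vartheta\|x+D\|)\le\cosh(\vartheta\|x\|)\cosh(\vartheta b).$$
Hence $\cosh(\vartheta\|\sum_{i\le j}D_i\|)\exp(-\vartheta^2\sum_{i\le j}b_i^2/2)$ is a supermartingale. Consequently, if $\sum_jb_j^2\le b^2$ almost surely, the partial sums reach norm $y$ with probability at most $2e^{-y^2/(2b^2)}$.

Let $M^*$ be the largest norm of a partial sum. Put $S=(\sum_jb_j^2)^{1/2}$ and $\delta=1/(4\sqrt p)$. Start the martingale when its norm first exceeds $y$, and stop it just before $\sum b_j^2$ exceeds $\delta^2y^2$. On the event $\{M^*>2y,\ S\le\delta y\}$, this stopped martingale moves by at least $y/2$. Therefore
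$$\mathbb P(M^*>2y,\ S\le\delta y)\le2e^{-2p}\,\mathbb P(M^*>y)\le2^{-p-1}\,\mathbb P(M^*>y).$$
Integrating against $py^{p-1}dy$ gives $\mathbb E(M^*)^p\le2^{p+1}\delta^{-p}\,\mathbb ES^p$. ∎

The last lemma is a one-variable positivity statement, close to results of Einsiedler et al. (2003).

**Lemma 5.** *Let $f_1,\dots,f_J$ be real Laurent polynomials with $\max_jf_j(w)>0$ for all $w>0$. Then there are nonzero Laurent polynomials $g_j$ with nonnegative integer coefficients such that $\sum_jg_jf_j$ has nonnegative coefficients.*

*Proof.* If $f_j=0$, take $g_j=1$ and discard the index $j$. After multiplication by a power of $w$, each remaining $f_j$ is a polynomial of some degree $n_j$ with $f_j(0)\ne0$.

The function $\hat f_j=f_j/(1+w)^{n_j}$ is continuous on $[0,\infty]$ and nonzero at both ends. Hence $\max_j\hat f_j>0$ on all of $[0,\infty]$, and $\sum_j(\hat f_j)_+\hat f_j$ has a positive minimum there.

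Approximate each $(\hat f_j)_+$ uniformly by Bernstein polynomials in $w/(1+w)$ of a common degree. Perturb their coefficients to be positive rationals, and clear the denominators. This yields polynomials $g_j$ with positive integer coefficients such that $\sum_jg_jf_j>0$ on $[0,\infty)$.

By Pólya's theorem (Hardy et al., 1952, Theorem 56), a polynomial that is positive on $[0,\infty)$ has nonnegative coefficients after multiplication by a large enough power of $1+w$. Absorb this power into the $g_j$. ∎
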